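# Reciprocity Makes Collaboration Learnable in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many personalized federated learning methods learn who should collaborate with whom. With $m$ clients, this means fitting about $m^2$ aggregation weights to scarce data. We show that the statistical price of doing so is governed by *reciprocity*, the property that every client gives out as much weight as it takes in.

With $n$ samples per client and $d$ parameters, one can match the best reciprocal weights at an additive price of order $(\log m)/n$ per client, without any assumption on how the clients are related. The leading constant is $1+\epsilon$ in the Gaussian model, and a constant factor suffices for general losses with quadratic growth. In the Gaussian model, a convex program attains leading constant one at price $\sqrt{d\log m}/n$, even against attentive message passing tuned in hindsight. We prove matching lower bounds, and a related guarantee for arbitrary predictors such as deep networks. Without reciprocity, the price rises to $\Theta(\min\{m,d\}/n)$, which can be as large as the error of training alone.

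## 1 Introduction

Clients with non-IID data are often served poorly by one global model. Huang et al. (2021) proposed to let them collaborate in pairs. Their method, FedAMP, sends each client a convex combination of all client models, with larger weights on similar models. Learning such weights is now a standard approach to personalization.

The convergence theory of FedAMP does not say whether the learned weights lead to accurate models. There is reason for doubt, since each client has about $m$ weights to learn and may have too few samples to learn even its own model. The underlying question is how much accuracy must be lost because the best collaboration is unknown.

We show that the answer depends on a property that FedAMP has and its softmax variant HeurFedAMP lacks. The weights of FedAMP come from a pairwise penalty, so the total weight that a client assigns to others equals the total weight that others assign to it. We call such weights *reciprocal*. Consider a few reference hospitals and many clinics, each clinic resembling its own mixture of the hospitals. With one-sided weights, every clinic can draw on the hospitals without affecting them, so the benchmark contains many free mixtures that no method can learn. Reciprocity removes almost none of the $m^2$ parameters, yet it rules out this obstruction and every other one.

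We make three contributions.

1. We determine the price of learning reciprocal weights. It is logarithmic in $m$ and free of the dimension (Theorems 2 and 3). With leading constant exactly one, it is of order $\sqrt{d\log m}/n$ and is attained by a convex program (Theorem 1).
2. We show that, for arbitrary predictors, validation over reciprocal weights captures almost all of the possible gain once that gain exceeds the order $(\log m)/n$ (Theorem 4).
3. We prove that the Gaussian rates are optimal and that all these guarantees fail for one-sided weights (Theorems 5 and 6).

The table gives the price per client in the Gaussian model, in units of $1/n$. In these units, training alone has error $d$. Section 7 states the ranges in which the entries are tight.

| Benchmark | Leading constant $1$ | Fixed leading constant $>1$ |
|---|---|---|
| Best reciprocal weights | $\min\{m,\sqrt{d\log m},d\}$ | $\log m$ |
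| Best one-sided weights | $\min\{m,d\}$ | $d$, when $m\gg d^2$ |

## 2 Related Works

Our work is related to methods that learn collaboration, to the statistical theory of personalization, and to aggregation.

Methods that learn collaboration include FedAMP, federated multi-task learning (Smith et al. 2017), collaboration graphs (Zantedeschi et al. 2020; Ye et al. 2023), and validation-based weighting (Zhang et al. 2021). Their analyses mainly concern optimization.

Statistical analyses usually fix the structure. They assume known discrepancies (Even, Massoulié and Scaman 2022), a given graph (Schnoor et al. 2026), or a common center, clusters or low rank (Chen et al. 2021; Duan and Wang 2023).

The closest works are Blanchard et al. (2024) and Fermanian et al. (2026), which learn convex weights for each client without structural assumptions. Their remainder terms grow with the distance to the collaborators. Even for identical collaborators, their guaranteed improvement over local training is at most of order $\sqrt d$. Their bounds hold for each client, whereas ours concern the average over clients. In exchange, our remainders involve no distances, and the improvement can reach $d/\log m$.

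Convex aggregation of $m$ predictors for one client costs about $\min\{m/n,\sqrt{(\log m)/n}\}$ (Tsybakov 2003). In the Gaussian model, spectral shrinkage competes with every weight matrix at an additive price of order $m/n$ (Efron and Morris 1972), or within a factor of order $1+m/d$ if singular values are thresholded.

We borrow several ideas. The symmetry argument of Lemma 1 is due to Chandrasekaran et al. (2012), who used it for exact recovery of vertices of vertex-transitive polytopes. We use the spectral sparsifiers of Batson et al. (2012), which Sadhanala et al. (2016) applied to smoothing on a known graph. Refining an estimate by local covers follows Le Cam (1973), and our selection steps come from Bellec (2018) and Barron and Cover (1991).

To our knowledge, the price of competing with all reciprocal weights, and its separation from the one-sided price, have not been established before.

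## 3 Collaboration Learning Problem

In this section, we define the benchmark and the price of learning it.

There are $m\ge2$ clients with $n$ samples each. Their optimal models $\theta_1,\dots,\theta_m\in\mathbb R^d$ are the rows of an arbitrary matrix $\Theta$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $c,C$ for positive absolute constants that may change between lines.

**Definition 1.** A nonnegative $m\times m$ matrix $\Xi=(\xi_{ij})$ is *one-sided* if its rows sum to one. It is *reciprocal* if its columns also sum to one. We denote the one-sided, reciprocal and symmetric reciprocal matrices by $\mathcal R\supset\mathcal D\supset\mathcal S$.

Thus $\mathcal D$ is the set of doubly stochastic matrices. By Birkhoff's theorem it is the convex hull of the permutation matrices, so its members have operator norm one.

In the *Gaussian model*, the locally trained models are independent vectors $y_i\sim N(\theta_i,I_d/n)$, collected as the rows of $Y$. The risk of an estimator is $\mathrm{Risk}(\widehat\Theta,\Theta)=\frac1m\mathbb E\|\widehat\Theta-\Theta\|^2$. Message passing with fixed weights outputs $\Xi Y$ and has risk

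$$R(\Xi,\Theta)=\frac1m\Big(\|(I-\Xi)\Theta\|^2+\frac dn\|\Xi\|^2\Big).\tag{1}$$

For a class $\mathcal C$ of weights, define the oracle risk and the price of learning by

$$R^*_{\mathcal C}(\Theta)=\min_{\Xi\in\mathcal C}R(\Xi,\Theta),\qquad \mathsf P(\mathcal C)=\inf_{\widehat\Theta}\sup_\Theta\big\{\mathrm{Risk}(\widehat\Theta,\Theta)-R^*_{\mathcal C}(\Theta)\big\}.$$

The infimum ranges over all estimators. Local training corresponds to $\Xi=I$ and has risk $d/n$.

## 4 Reciprocal Attentive Message Passing

We first show why reciprocity limits overfitting. We then derive a method and relate its benchmark to FedAMP.

### 4.1 A General Principle

For $U\in\mathbb R^{m\times d}$, let $\mathcal T(U)$ be the cone generated by the displacements $(\Xi-I)U$ with $\Xi\in\mathcal D$. The quantity

$$\zeta_U(Z)=\sup\{\langle Z,T\rangle:\ T\in\mathcal T(U),\ \|T\|\le1\}$$

measures how well these displacements can fit a noise matrix $Z$.

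**Lemma 1.** *If $Z$ has independent standard Gaussian entries, then $\mathbb E\,\zeta_U(Z)^2\le2m\log m$ for every $U$.*

*Proof.* Some permutation matrix $\Pi$ maximizes $\langle Z,\Pi U\rangle$. The rows of $Z$ are exchangeable, so all permutations are equally likely to be maximizers. Hence the identity is a maximizer with probability at least $1/m!$. In that event $\zeta_U(Z)=0$, by Birkhoff's theorem.

Since $\zeta_U$ is 1-Lipschitz, Gaussian concentration gives $1/m!\le\exp(-(\mathbb E\zeta_U)^2/2)$ and $\mathrm{Var}\,\zeta_U\le1$. Thus $\mathbb E\zeta_U^2\le2\log m!+1\le2m\log m$. ∎

For one-sided weights, a client inside the convex hull of the others can move in every direction, and the corresponding quantity can be of order $md$.

### 4.2 RecAMP

Our method, *reciprocal attentive message passing* (RecAMP), minimizes the criterion of Mallows (1973) over all reciprocal weights.

**Algorithm 1 (RecAMP).**

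1. Each client sends $y_i$ to the server.
2. The server computes
$$\widehat\Xi\in\arg\min_{\Xi\in\mathcal D}\ \|Y-\Xi Y\|^2+\frac{2d}{n}\operatorname{tr}\Xi.\tag{2}$$
3. Client $i$ receives $\sum_j\widehat\xi_{ij}y_j$.

Problem (2) is a convex quadratic program. It needs one communication round and has no attention function or bandwidth to choose.

### 4.3 Collaboration in FedAMP

FedAMP minimizes $\sum_iF_i(w_i)+\lambda\sum_{i<j}A(\|w_i-w_j\|^2)$ for an increasing concave function $A$. It alternates a symmetric averaging step with a local proximal step. In the Gaussian model, $F_i(w)=\frac n2\|w-y_i\|^2$.

**Proposition 1.** *In the Gaussian model, every stationary point of this objective lies in $\{\Xi Y:\Xi\in\mathcal D\}$. So does every local or cloud iterate of FedAMP started at $Y$ with nonnegative message weights.*

*Proof.* A stationary point satisfies $n(W-Y)+2\lambda LW=0$, where $L$ is the graph Laplacian with weights $A'(\|w_i-w_j\|^2)\ge0$. The matrix $I+2\lambda L/n$ is a symmetric nonsingular M-matrix with unit row sums, so its inverse lies in $\mathcal S$.

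An iteration has the form $U^k=\Xi^kW^{k-1}$ and $W^k=(1-\eta_k)Y+\eta_kU^k$, with $\Xi^k\in\mathcal S$ and $\eta_k\in[0,1]$. The claim follows because $\mathcal D$ is convex and closed under products. ∎

The reciprocal oracle includes all clusterings, and it can be polynomially better than any of them. Take $n=1$ and space the clients evenly on a circle of radius $m\sqrt d$. All pairwise distances are at least $4\sqrt d$, so averaging within the blocks of any partition has risk at least $d$. Averaging each client symmetrically over $N$ neighbors cancels the first-order bias and has risk $O(dN^4/m^2+d/N)$. This is $O(dm^{-2/5})$ for $N\asymp m^{2/5}$.

## 5 Risk Analysis

We begin with RecAMP. Its comparator may depend on both the true models and the noise.

**Theorem 1.** *In the Gaussian model, for every $\Theta$,*

$$\frac1m\,\mathbb E\Big[\|\widehat\Xi Y-\Theta\|^2-\min_{\Xi\in\mathcal D}\|\Xi Y-\Theta\|^2\Big]\le\frac{31\sqrt{d\log m}}{n}.$$

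*The same bound holds in any ambient dimension if $y_i\sim N(\theta_i,\Sigma_i)$ with $\Sigma_i\preceq I/n$ and $\operatorname{tr}\Sigma_i\le d/n$, provided the penalty in (2) is replaced by $2\sum_i\xi_{ii}\operatorname{tr}\Sigma_i$.*

By Proposition 1, RecAMP therefore competes with the global minimizer of the non-convex FedAMP objective and with every run started at the local models. This holds even if the attention function, the step sizes and the stopping time are chosen with knowledge of $\Theta$. The remainder is negligible relative to $d/n$ whenever $\log m\ll d$. The proof is in Appendix A.

Our main result removes the dimension from the price.

**Theorem 2.** *In the Gaussian model, for every $\epsilon\in(0,1)$ there is an estimator such that, for every $\Theta$,*

$$\mathrm{Risk}(\widehat\Theta,\Theta)\le(1+\epsilon)R^*_{\mathcal D}(\Theta)+\frac{C\log(m/\epsilon)}{\epsilon^3n}.$$

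Learning all the weights thus costs each client about as much as choosing one of $m$ given models. The phenomenon extends to general losses $F_i(w)=\mathbb E_{z\sim P_i}\ell(w;z)$.

**Assumption 1.** The models lie in a closed convex subset $\mathcal W$ of the unit ball. There are known $\mu_1,\mu_2>0$ such that, for every $i$ and $w\in\mathcal W$, the difference $\Delta=\ell(w;z)-\ell(\theta_i;z)$ with $z\sim P_i$ satisfies

$$\mathbb E\,e^{-\Delta}\le e^{-\mu_1\|w-\theta_i\|^2},\qquad\mathbb E\,\Delta\le\mu_2\|w-\theta_i\|^2.$$

After rescaling the loss, this holds whenever the excess risk is comparable to $\|w-\theta_i\|^2$ and $\Delta$ has sub-exponential norm $O(\|w-\theta_i\|)$. Examples are well-specified linear and logistic regression with well-conditioned, client-specific Gaussian features. The loss need not be convex.

**Theorem 3.** *Under Assumption 1, there is an estimator such that*

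$$\frac1m\sum_i\mathbb E\big[F_i(\widehat w_i)-F_i(\theta_i)\big]\le C_{\mu_1,\mu_2}\Big(R^*_{\mathcal D}(\Theta)+\frac{\log m}n\Big),$$

*where $R^*_{\mathcal D}$ is defined through (1) and the constant depends only on $\mu_1,\mu_2$.*

Theorem 3 applies even when $n\ll d$, so that no client can train a useful model alone. Theorems 2 and 3 are proved in Appendix B. Their estimators search exponentially large lists. The benchmark includes high-dimensional clustering, for which there is evidence of a computational gap (Even, Giraud and Verzelen 2024).

## 6 Reciprocal Aggregation of Deep Neural Networks

Distances between parameters say little about deep networks, so in this section we aggregate predictions.

Let $f_1,\dots,f_m:\mathcal X\to[0,1]$ be arbitrary trained predictors. Client $i$ holds $n$ fresh examples from $P_i$. The loss $\ell(\cdot,y)$ is $\beta$-Lipschitz and $\mu$-strongly convex on $[0,1]$. The input distributions $Q_i$ satisfy $Q/\kappa\le Q_i\le\kappa Q$ for some probability measure $Q$, and the label distributions are unrestricted. Define

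$$\mathcal L(\Xi)=\frac1m\sum_i\mathbb E_{(x,y)\sim P_i}\,\ell\Big(\sum_j\xi_{ij}f_j(x),y\Big),\qquad\Gamma_{\mathcal C}=\mathcal L(I)-\min_{\Xi\in\mathcal C}\mathcal L(\Xi).$$

Here $\Gamma_{\mathcal C}$ is the best possible gain from collaboration. Let $\widehat\Xi$ minimize the empirical version $\widehat{\mathcal L}$ over $\mathcal D$, which is again a convex program.

**Theorem 4.** *Let $\gamma=\kappa^3\beta^2\log m/(\mu n)$. With probability at least $1-m^{-m}$,*

$$\mathcal L(I)-\mathcal L(\widehat\Xi)\ge\Gamma_{\mathcal D}-C\big(\sqrt{\Gamma_{\mathcal D}\gamma}+\gamma\big).$$

The learned weights obtain a $1-o(1)$ fraction of the best gain whenever $\Gamma_{\mathcal D}\gg\gamma$. They also never increase the average loss by more than $O(\gamma)$. Neither statement depends on the size of the networks. The proof is in Appendix C.

## 7 Lower Bounds

The first two parts of each theorem below concern the Gaussian model with $d\ge2$. The proofs are in Appendix D.

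**Theorem 5 (reciprocal weights).**

*(a) The prices satisfy*

$$c\min\Big\{m,\sqrt{d\log(e+m/\sqrt d)},\,d\Big\}\le n\mathsf P(\mathcal S)\le n\mathsf P(\mathcal D)\le C\min\big\{m,\sqrt{d\log m},\,d\big\}.$$

*(b) For $m\ge4$, every $K\ge1$ and every estimator,*

$$n\sup_\Theta\{\mathrm{Risk}(\widehat\Theta,\Theta)-KR^*_{\mathcal S}(\Theta)\}\ge c\min\{d,\log m\}-Kd/\sqrt m.$$

The bounds in (a) match up to constants when $m\le\sqrt d$ or $m\ge d^{0.51}$, and within a factor $O(\sqrt{\log d})$ otherwise. In particular, RecAMP is minimax optimal for $d^{0.51}\le m\le e^d$. Part (b) shows that the term $\log m$ in Theorem 2 is necessary when $\log m\le d\le\sqrt m$ and $m$ is large.

**Theorem 6 (one-sided weights).**

*(a) $c\min\{m,d\}\le n\mathsf P(\mathcal R)\le C\min\{m,d\}$.*

*(b) For $m\ge2d$, every $K\ge1$ and every estimator,*

$$n\sup_\Theta\{\mathrm{Risk}(\widehat\Theta,\Theta)-KR^*_{\mathcal R}(\Theta)\}\ge d/4-3Kd^2/m.$$

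*(c) In the setting of Section 6, let $m\ge4$ and $n\ge m^3$, with squared loss and $\kappa=1$. There are predictors and a prior on the label distributions such that $\Gamma_{\mathcal R}$ is a constant at least $cm/n$, while every procedure has expected gain at most $\Gamma_{\mathcal R}/2$.*

For $m=d$, the price is of order $\sqrt{d\log d}/n$ with reciprocity and $d/n$ without it. For $m\gg d^2$, no constant-factor comparison with the one-sided oracle can have a remainder of smaller order than the error of local training. These statements concern the whole class $\mathcal R$. They do not say that a particular softmax rule performs badly.

## 8 Conclusions

We have determined how much accuracy is lost by learning whom to collaborate with. The price is logarithmic for reciprocal weights and polynomial for one-sided weights. This gives a statistical reason for the pairwise form of FedAMP and leads to a convex method with an optimal guarantee. The best dependence on $\epsilon$ in Theorem 2, and the best price attainable in polynomial time with leading constant above one, remain open.

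## Appendix A: Proof of Theorem 1

Throughout the appendices, $H=m\log m$. In proofs about the Gaussian model, we rescale so that $n=1$.

Let $Z=Y-\Theta$, with rows $z_i$, and let $D=\mathrm{diag}(\operatorname{tr}\Sigma_i)$. Adding independent Gaussian noise turns $Z$ into a standard Gaussian matrix. Since $\zeta_\Theta^2$ is convex, Jensen's inequality and Lemma 1 give $\mathbb E\zeta_\Theta(\pm Z)^2\le2H$.

Put $\mathcal E(\Xi)=\|\Xi Y-\Theta\|^2$, and let $\Xi^\circ$ minimize $\mathcal E$ over $\mathcal D$. The criterion equals

$$\|Y-\Xi Y\|^2+2\langle D,\Xi\rangle=\mathcal E(\Xi)+\|Z\|^2-2\langle Z,(\Xi-I)\Theta\rangle-2\langle ZZ^\top-D,\Xi\rangle.\tag{3}$$

Comparing the criterion at $\widehat\Xi$ and at $I$ gives $\|(\widehat\Xi-I)Y\|^2\le2md$. Hence $\|(\widehat\Xi-I)\Theta\|\le\sqrt{2md}+2\|Z\|$. Similarly, $\mathcal E(\Xi^\circ)\le\|Z\|^2$ gives $\|(\Xi^\circ-I)\Theta\|\le2\|Z\|$. Comparing (3) at $\widehat\Xi$ and $\Xi^\circ$ now yields

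$$\mathcal E(\widehat\Xi)-\mathcal E(\Xi^\circ)\le2\zeta_\Theta(Z)\big(\sqrt{2md}+2\|Z\|\big)+4\zeta_\Theta(-Z)\|Z\|+4\sum_i\max_j|(ZZ^\top-D)_{ij}|.$$

By Cauchy–Schwarz, the first two terms have total expectation at most $(4+8\sqrt2)m\sqrt{d\log m}$.

Given $z_i$, each $\langle z_i,z_j\rangle$ with $j\ne i$ is a centered Gaussian with variance at most $\|z_i\|^2$. Also $\mathrm{Var}\|z_i\|^2\le2d$. So each maximum has expectation at most $\sqrt{2d\log(2m)}+\sqrt{2d}\le3.7\sqrt{d\log m}$. The total is at most $31m\sqrt{d\log m}$. ∎

## Appendix B: Proofs of Theorems 2 and 3

Fix any $\Xi\in\mathcal D$, and put $b=\|(I-\Xi)\Theta\|$ and $v=d\|\Xi\|^2\ge d$. The estimators below do not depend on $\Xi$.

Both proofs repeatedly improve a pilot estimate $U$. With $e=\|\Theta-U\|$, we have

$$\Xi\Theta=U+T_0+\Xi(\Theta-U),\qquad T_0=(\Xi-I)U,\qquad\|T_0\|\le b+2e.\tag{4}$$

The pilot may have an arbitrarily large norm, so $T_0$ cannot be approximated by approximating $\Xi$. We cover it using Lemma 1 instead. In the last term, $\Xi$ acts only on the error of the pilot, so a coarse approximation in operator norm suffices.

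**Lemma 2.** *Let $0<\delta\le1/2$.*

*(i) For every $U$ and $r>0$, the set of displacements $(\Xi'-I)U$ with $\Xi'\in\mathcal D$ and norm at most $r$ has a $\delta r$-net $\mathcal N(U,r)$ with $\log|\mathcal N(U,r)|\le CH/\delta^2$.*

*(ii) There is a set $\mathcal M\subset\mathcal D$ with $\log|\mathcal M|\le C\delta^{-2}m\log(m/\delta)$ such that every $\Xi\in\mathcal D$ has an $M\in\mathcal M$ with $\|M-\Xi\|_{\rm op}\le\delta$ and $\|M\|\le\|\Xi\|$.*

*Proof.* (i) By Lemma 1, the set has Gaussian width at most $r\sqrt{2H}$. Sudakov's inequality gives the bound. Choosing the net greedily along a fixed dense sequence in $\mathcal D$ makes it measurable in $U$.

(ii) Batson et al. (2012) prove that, for $\eta\in(0,1)$, every weighted graph on $N$ vertices with Laplacian $L$ has a reweighted subgraph with $O(N/\eta^2)$ edges whose Laplacian satisfies $(1-\eta)L\preceq\widetilde L\preceq(1+\eta)L$. Apply this with $\eta=\delta/8$ to the bipartite graph with Laplacian

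$$L=\begin{pmatrix}I&-\Xi\\-\Xi^\top&I\end{pmatrix}\preceq2I.$$

The off-diagonal block of $-\widetilde L$ is within $\delta/4$ of $\Xi$ in operator norm. It has $O(m/\delta^2)$ nonzero entries, all in $[0,2]$. Round them down to multiples of $\delta/(4m)$. The resulting matrix $S$ satisfies $\|S-\Xi\|_{\rm op}\le\delta/2$.

There are at most $\exp(C\delta^{-2}m\log(m/\delta))$ possible matrices $S$. For each one, put into $\mathcal M$ an element of least Frenius-minimal type, that is, of least Frobenius norm in $\{M\in\mathcal D:\|M-S\|_{\rm op}\le\delta/2\}$. The element chosen for the $S$ obtained from $\Xi$ has both properties. ∎

### Proof of Theorem 2

We use Theorem 2.1 of Bellec (2018). Given $X\sim N(\Theta,\sigma^2I)$ and $N\ge2$ affine estimators whose linear parts have operator norm at most one, there is an aggregate whose mean squared error exceeds the smallest of theirs by at most $60\sigma^2\log N$.

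*One refinement.* Fix a pilot $U$. Let $r_j=2^j\sigma\sqrt d$ for $0\le j\le J=\lceil\log_2(2\sqrt m/\delta)\rceil$. Aggregate $X$ and all the estimators

$$U+T+M(X-U),\qquad M\in\mathcal M,\quad T\in\textstyle\bigcup_j\mathcal N(U,r_j).$$

We claim that the aggregate satisfies

$$\mathbb E\|\widehat\Theta-\Theta\|^2\le\Big((1+3\delta)\sqrt{b^2+\sigma^2v}+5\delta e\Big)^2+C\sigma^2\delta^{-2}m\log(m/\delta).\tag{5}$$

The last term bounds the cost of aggregation, so it suffices to find one good candidate.

If $\|T_0\|>r_J$, then (4) gives $\sigma\sqrt{md}\le\delta(b+e)$, and the candidate $X$ suffices.

Otherwise, take the smallest $r_j\ge\|T_0\|$. Its net contains a $T$ with $\|T-T_0\|\le\delta(2b+4e+\sigma\sqrt d)$. Take $M$ from Lemma 2(ii). By (4), this candidate has bias

$$(\Xi-I)\Theta+(T-T_0)+(M-\Xi)(\Theta-U),$$

and its variance is $\sigma^2d\|M\|^2\le\sigma^2v$. Its root mean squared error is therefore at most $\sqrt{b^2+\sigma^2v}+\delta(2b+\sigma\sqrt v)+5\delta e$. This proves (5).

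*Iteration.* We may assume $\epsilon\le1/2$. Let $k=\lceil\log_2m\rceil$, and set

$$p_0=1-\epsilon,\qquad p_l=\epsilon2^{-l}\ \ (1\le l\le k),\qquad p_{k+1}=p_k.$$

These numbers sum to one. From $Y$ and auxiliary randomness we can thus generate independent $X_l\sim N(\Theta,I/p_l)$, because $\sum_lp_lX_l$ is sufficient for $\Theta$ and has the law of $Y$.

Start with $U_{k+1}=X_{k+1}$. For $l=k,\dots,1$, obtain $U_l$ by refining $U_{l+1}$ with $X_l$ and $\delta=1/20$. Put $\rho=b^2+v$ and $e_l=(\mathbb E\|U_l-\Theta\|^2)^{1/2}$. By (5) and Minkowski's inequality,

$$e_l\le\tfrac14e_{l+1}+C\sqrt{2^l(\rho+H)/\epsilon}.$$

Also $4^{-k}e_{k+1}=\sqrt{md/(8^k\epsilon)}\le\sqrt{\rho/\epsilon}$. Summing the geometric series gives $e_1^2\le C(\rho+H)/\epsilon$.

Finally, refine $U_1$ with $X_0$ and $\delta=\epsilon^{3/2}$. Apply $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$ in (5) to get

$$\mathbb E\|\widehat\Theta-\Theta\|^2\le(1+C\epsilon)\rho+C\epsilon^2e_1^2+C\epsilon^{-3}m\log(m/\epsilon)\le(1+C\epsilon)\rho+C\epsilon^{-3}m\log(m/\epsilon).$$

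Divide by $m$, minimize over $\Xi$, and rescale $\epsilon$. ∎

### Proof of Theorem 3

*Selection.* Take a fresh batch of $n'$ samples per client and a finite list in $\mathcal W^m$ with penalties $\Lambda$ satisfying $\sum_We^{-\Lambda(W)}\le1$. Let $\widehat W$ minimize the total batch loss plus $\Lambda$. Write $S(W)$ for the total batch loss of $W$ minus that of $\Theta$. By Assumption 1,

$$\mathbb E\sum_W\exp\big(n'\mu_1\|W-\Theta\|^2-S(W)-\Lambda(W)\big)\le1.$$

Keep only the term $\widehat W$, apply Jensen's inequality, and use the minimality of $S(\widehat W)+\Lambda(\widehat W)$. This gives

$$\mu_1\mathbb E\|\widehat W-\Theta\|^2\le\min_W\big\{\mu_2\|W-\Theta\|^2+\Lambda(W)/n'\big\}.\tag{6}$$

*One refinement.* Fix a pilot $U\in\mathcal W^m$, so that $b+e\le4\sqrt m$. Use the radii $r_j=2^j/\sqrt{n'}$, from $j=0$ until they exceed $4\sqrt m$.

For $M\in\mathcal M$, let $P_M$ project onto the left singular vectors of $M$ with singular value above $\delta$. Its rank is at most $\|M\|^2/\delta^2$. The ball of radius $r_j$ in $\{P_MB:B\in\mathbb R^{m\times d}\}$ therefore has a $\delta r_j$-net $\mathcal B_{M,j}$ with $\log|\mathcal B_{M,j}|\le d\|M\|^2\delta^{-2}\log(3/\delta)$.

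The list consists of the projections onto $\mathcal W^m$ of all $U+T+B$, where $T\in\mathcal N(U,2r_j)$ and $B\in\mathcal B_{M,j}$. Such a candidate has penalty

$$\Lambda=j+1+\log|\mathcal M|+\log|\mathcal N(U,2r_j)|+\log|\mathcal B_{M,j}|.$$

Take the smallest $r_j\ge b+e$, so that $r_j\le2(b+e)+1/\sqrt{n'}$. Take $M$ from Lemma 2(ii). The nets approximate $T_0$ within $2\delta r_j$ and $P_MM(\Theta-U)$ within $\delta r_j$. Moreover $\|\Xi-P_MM\|_{\rm op}\le2\delta$.

By (4), some candidate is therefore within $b+5\delta r_j$ of $\Theta$. Since $n'r_j^2=4^j$, its penalty is at most $\delta^2n'r_j^2+C_\delta(H+v)$. For $\delta$ small enough in terms of $\mu_1,\mu_2$, inequality (6) gives

$$\mathbb E\|\widehat W-\Theta\|^2\le\tfrac14e^2+C_{\mu_1,\mu_2}\big(b^2+(H+v)/n'\big).$$

*Iteration.* Start from any point of $\mathcal W^m$, whose squared error is at most $4m\le6H$. Refine it on disjoint batches of sizes $1,2,4,\dots,2^k$, with $k$ as large as possible, so that $2^k\ge n/4$. By induction, the mean squared error after the batch of size $2^l$ is at most $C'_{\mu_1,\mu_2}(b^2+(H+v)2^{-l})$. Multiply by $\mu_2/m$ and minimize over $\Xi$. ∎

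## Appendix C: Proof of Theorem 4

We use Theorems 1.1 and 1.2 of Klein and Rio (2005). Let $S$ be the supremum of a countable family of sums of centered functions of independent variables. Suppose each term is bounded by one in absolute value and each sum has variance at most $V$. Then

$$\max\{\Pr(S\ge\mathbb ES+x),\ \Pr(S\le\mathbb ES-x)\}\le\exp\Big(-\frac{x^2}{4\mathbb ES+2V+3x}\Big).\tag{7}$$

Our families are continuous in $\Xi$, so they may be treated as countable.

Put $g_i^\Xi=\sum_j\xi_{ij}f_j-f_i$, which takes values in $[-1,1]$. Define $|g|^2=\frac1m\sum_i\mathbb E_{Q_i}g_i^2$ and $\mathcal D_r=\{\Xi\in\mathcal D:|g^\Xi|\le r\}$. Let $\lambda=(\log m)/n$.

*Local complexity.* Let $x'_{it}\sim Q$ and random signs $\varepsilon_{it}$ all be independent, and set

$$S'=\sup_{\Xi\in\mathcal D_r}\sum_{i,t}\varepsilon_{it}g_i^\Xi(x'_{it}).$$

The sum equals $\langle a,\Xi-I\rangle$, where the matrix $a_{ij}=\sum_t\varepsilon_{it}f_j(x'_{it})$ has IID rows. As in Lemma 1, $\Pr(S'=0)\ge1/m!\ge e^{-H}$. Apply the lower tail in (7) with $x=\mathbb ES'$ and $V=mn\kappa r^2$. It gives $x^2\le H(2V+7x)$, and hence

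$$\mathbb ES'\le mn\big(r\sqrt{2\kappa\lambda}+7\lambda\big).$$

Since $Q_i\le\kappa Q$, we can generate $x'_{it}$ by keeping a sample $x_{it}\sim Q_i$ with probability $1/\kappa$ and otherwise drawing from a residual distribution. Apply Jensen's inequality to the signs of the residual draws, and then to the indicators of keeping a sample. This shows that the same supremum, formed with the $x_{it}$, has expectation at most $\kappa\,\mathbb ES'$.

*Uniform deviation.* Let $\Xi^*$ minimize $\mathcal L$ over $\mathcal D$. For $r\ge|g^{\Xi^*}|$, put

$$S_r=\sup_{\Xi\in\mathcal D_r}\big\{(\mathcal L-\widehat{\mathcal L})(\Xi)-(\mathcal L-\widehat{\mathcal L})(\Xi^*)\big\}.$$

Replacing $\Xi^*$ by $I$ does not change $\mathbb ES_r$. Symmetrization and contraction thus give $\mathbb ES_r\le2\beta\kappa\,\mathbb ES'/(mn)$.

The centered terms of $mnS_r$ are bounded by $2\beta$ and have total variance at most $4mn\beta^2r^2$. By the upper tail in (7), with probability at least $1-e^{-H}$,

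$$S_r\le C\beta\big(\kappa^{3/2}r\sqrt\lambda+\kappa\lambda\big).\tag{8}$$

*Localization.* Strong convexity and optimality give $\mathcal L(\Xi)-\mathcal L(\Xi^*)\ge\frac\mu2|g^\Xi-g^{\Xi^*}|^2$ on $\mathcal D$. Taking $\Xi=I$ shows that $|g^{\Xi^*}|\le\sqrt{2\Gamma_{\mathcal D}/\mu}$.

Fix $u>0$ and let $r=\sqrt{2\Gamma_{\mathcal D}/\mu}+\sqrt{2u/\mu}$. Suppose that $\mathcal L(\widehat\Xi)-\mathcal L(\Xi^*)>u$. Then some $\Xi'$ on the segment from $\Xi^*$ to $\widehat\Xi$ has excess loss exactly $u$. It lies in $\mathcal D_r$, and $\widehat{\mathcal L}(\Xi')\le\widehat{\mathcal L}(\Xi^*)$ by convexity. Hence $u\le S_r$.

The assumptions on the loss force $\mu\le2\beta$. So (8) implies $u\le C(\sqrt{\Gamma_{\mathcal D}\gamma}+\sqrt{u\gamma}+\gamma)$. This is false when $u$ is a sufficiently large constant multiple of $\sqrt{\Gamma_{\mathcal D}\gamma}+\gamma$. ∎

## Appendix D: Proofs of Theorems 5 and 6

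### Upper bounds

Local training gives $\mathsf P(\mathcal R)\le d$. For $d\ge m+2$, the Efron–Morris estimator $(I-(d-m-1)(YY^\top)^{-1})Y$ has total mean squared error

$$md-(d-m-1)^2\,\mathbb E\operatorname{tr}(YY^\top)^{-1}.$$

By Jensen's inequality, the expected trace is at least $\chi=\operatorname{tr}(\Theta\Theta^\top+dI)^{-1}$, and $\chi\le m/d$. The minimum of $mR(\Xi,\Theta)$ over all real matrices is $md-d^2\chi$. The difference is at most $2m(m+1)$, so $\mathsf P(\mathcal R)\le\min\{d,2m+2\}$.

Since $\mathsf P(\mathcal S)\le\mathsf P(\mathcal D)\le\mathsf P(\mathcal R)$, this and Theorem 1 give all the upper bounds.

### Lower bound in Theorem 5(a)

*The prior.* Let $\Theta=G+\mathbf 1\omega^\top$, where $G$ is standard Gaussian with rows $g_i$, and $\omega\sim N(0,\tau^2I_d)$ is independent of $G$. As $\tau\to\infty$, the total Bayes risk tends to $(m+1)d/2$.

For stochastic $\Xi$, we have $R(\Xi,\Theta)=R(\Xi,G)$. The matrix $\Xi_0=\frac12(I+\mathbf 1\mathbf 1^\top/m)$ satisfies $m\,\mathbb ER(\Xi_0,G)=(m+1)d/2$. Therefore

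$$\mathsf P(\mathcal S)\ge\mathbb E\big[R(\Xi_0,G)-R^*_{\mathcal S}(G)\big].$$

We construct weights that improve on $\Xi_0$ by exploiting chance similarities.

*The perturbation.* For $q\in(0,1/2]$, let $a_{ij}=\mathbf 1\{\cos(g_i,g_j)\ge t\}$, with $t$ chosen so that $\mathbb Ea_{ij}=q$. Put $s=\mathbb E[\cos(g_i,g_j)\mid a_{ij}=1]$ and $\nu=\mathbb E\|g_i\|$, so that $d/2\le\nu^2\le d$. Then

$$s\ge c\min\big\{1,\sqrt{\log(1/q)/d}\big\}.\tag{9}$$

To see this, note that $s$ is nonincreasing in $q$ and equals $\sqrt{2/\pi}/\nu$ at $q=1/2$. This proves (9) for $q$ bounded away from zero. For small $q$, let $z=\sqrt{\log(1/q)}$. With probability at least $q$, a standard Gaussian vector has first coordinate at least $z$ and remaining squared norm at most $2d$. Hence $s\ge t\ge z/\sqrt{z^2+2d}$.

Let $x=qm$ and $0<\alpha\le1/4$. Define the symmetric matrix $B$ with zero row sums by $B_{ij}=\alpha(a_{ij}-q)/x$ for $i\ne j$. Then $\Xi_0+B\in\mathcal S$ provided every degree $\sum_{j\ne i}a_{ij}$ is at most $x/(2\alpha)$. Expanding (1) gives

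$$\mathsf g:=mR(\Xi_0,G)-mR(\Xi_0+B,G)=\langle GG^\top-dI,B\rangle-\|BG\|^2-d\|B\|^2.$$

The matrix $B$ depends only on the directions of the rows, which are independent of their norms. So the first term has mean $\alpha(m-1)\nu^2s$.

Row $i$ of $BG$ is $\frac\alpha x\sum_{j\ne i}(a_{ij}-q)(g_j-g_i)$. Given $g_i$, the summands are IID with mean $q\nu s\,g_i/\|g_i\|$. Their unconditional second moment is at most $4qd$. Hence

$$\mathbb E\|BG\|^2\le(m-1)\alpha^2(\nu^2s^2+4d/x).$$

Similarly, $\mathbb E\|B\|^2\le2(m-1)\alpha^2/x$. Combining these estimates,

$$\mathbb E\,\mathsf g\ge(m-1)d\,\alpha\Big(\frac s4-\frac{6\alpha}x\Big).\tag{10}$$

*Case $m\le4\sqrt d$.* Take $q=1/2$ and $\alpha=c'm/\sqrt d$ for a small constant $c'$. The degree condition always holds, and (9) and (10) give $\mathbb E\,\mathsf g\ge cm^2$.

*Case $m>4\sqrt d$.* Take $x=\max\{\sqrt d,\sqrt m\}$ and let $\alpha$ be a small absolute constant. Since $s\ge c/\sqrt d\ge c/x$, inequality (10) gives $\mathbb E\,\mathsf g\ge\alpha mds/16$.

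Each degree is binomial with mean at most $x$. The event $\mathcal F$ that the degree condition fails thus has probability at most $m(2e\alpha)^{x/(2\alpha)}\le x^2e^{-x/(2\alpha)}$. On $\mathcal F$ we use $\Xi_0$ instead. We have $\mathsf g\le\|G\|^2/4+md$, and $\mathcal F$ is independent of $\|G\|$. Therefore

$$\mathbb E[\mathsf g\mathbf 1_{\mathcal F}]\le\tfrac54md\,x^2e^{-x/(2\alpha)}\le\alpha mds/32,$$

uniformly in $x\ge1$, once $\alpha$ is small enough. Thus $\mathsf P(\mathcal S)\ge\alpha ds/32$. Since $\log(1/q)\ge\frac12\log(m/\sqrt d)$, inequality (9) completes the proof. ∎

### Proof of Theorem 5(b)

Let $k=\min\{d,\lfloor\frac12\log_2m\rfloor\}$. Give each $\theta_i$ independent uniform signs in its first $k$ coordinates and zeros elsewhere. The Bayes risk per client is at least $ck$. There are at most $\sqrt m$ distinct models, so averaging identical clients gives $R^*_{\mathcal S}\le d/\sqrt m$. ∎

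### Lower bounds in Theorem 6(a) and (b)

Let $2\le k\le\min\{d,m/2\}$ and $h=\lfloor m/(2k)\rfloor$. Form $k$ groups of $h$ reference clients. The number of remaining clients is $m'=m-kh\in[m/2,3m/4]$.

All clients in group $a$ have model $v_a=te_a+u_a$, where $e_a$ is a coordinate vector and $u_a\sim N(0,\tau^2I_d)$. Each remaining client has model

$$\theta_i=\frac1k\sum_av_a+\omega_i.$$

Here $\omega_i$ is an isotropic centered Gaussian of scale $\tau$ on the subspace of $\mathrm{span}(e_1,\dots,e_k)$ whose coordinates sum to zero. All these vectors are independent.

This prior is Gaussian on an affine subspace of dimension $kd+m'(k-1)$, and $t$ only translates it. Its total Bayes risk does not depend on $t$ and tends to that dimension as $\tau\to\infty$.

Consider the following weights. Each reference client averages its own group. Each remaining client $i$ spreads total weight $1/k+\omega_{ia}/t$ evenly over group $a$. As $t\to\infty$, these weights eventually lie in $\mathcal R$, and the bias $t^{-1}\sum_a\omega_{ia}u_a$ tends to zero. The total variance tends to $kd+m'd/(kh)\le kd+3d$.

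Since $R^*_{\mathcal R}\le d$, the reverse Fatou lemma applies. Letting $t\to\infty$ and then $\tau\to\infty$, every estimator satisfies

$$\sup_\Theta\{\mathrm{Risk}-KR^*_{\mathcal R}\}\ge\frac{k-1}2-\frac{(K-1)kd+3Kd}m.$$

Taking $k=d$ proves (b).

For (a), take $K=1$ and $k=\min\{d,\lfloor m/2\rfloor\}$. If $m\ge72\sqrt d$, the bound is at least $\min\{m,d\}/24$. Otherwise, Theorem 5(a) gives $\mathsf P(\mathcal R)\ge\mathsf P(\mathcal S)\ge cm$. ∎

### Proof of Theorem 6(c)

Let $k=\lfloor m/4\rfloor$ and $\tau^2=k/(32n)$. Inputs are uniform on $\{1,\dots,k\}$ and labels are Bernoulli.

The first $2k$ clients hold the predictors $\frac12\pm\frac12\mathbf 1_{\{a\}}$, which are their true regression functions. Every other client holds $f_i=\frac12$ and has regression function $\frac12+\tau\omega_{ix}$, with independent uniform signs $\omega_{ix}$. Since $2\tau k\le1$, these regression functions are convex combinations of the predictors. Hence $\Gamma_{\mathcal R}=\tau^2(m-2k)/m\ge cm/n$.

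No procedure does better on average than the posterior mean, whose expected gain is $\Gamma_{\mathcal R}\,\mathbb E\big(\mathbb E[\omega_{ix}\mid\text{data}]\big)^2$. The last factor is at most the total variation distance between the laws of the data under the two values of $\omega_{ix}$. Their Kullback–Leibler divergence is at most $16\tau^2n/k=1/2$. By Pinsker's inequality, the factor is at most $1/2$. ∎
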